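# Three Objectives Suffice: De Re Knowledge in One-Goal Epistemic Strategy Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Model checking one-goal Strategy Logic is 2EXPTIME-complete, and Belardinelli suggested that the corresponding fragment of Epistemic Strategy Logic (ESL) behaves similarly. We show that it does not, if knowledge operators may occur in the scope of strategy quantifiers, and we locate the boundary. Strategies have perfect recall and perfect information, knowledge is state-based, and the number of agents is unbounded. We consider *de re* sentences, which consist of one quantifier per agent followed by a positive epistemic combination of LTL objectives. For every fixed finite set of objectives, model checking is in PTIME, PSPACE-complete or TOWER-complete, according to the partial order of the truth values that the objectives can take. Three reachability objectives give TOWER-completeness, even when the quantifier-free part is fixed. With at most two LTL objectives, given as part of the input, the problem is 2EXPTIME-complete.

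## 1 Introduction

Strategy Logic (SL) treats the strategies of agents as objects of quantification [6, 14]. Its model checking problem is non-elementary, and much attention has therefore gone to the one-goal fragment SL[1G], which contains ATL* and is still 2EXPTIME-complete [14]. Belardinelli [2] added knowledge operators to SL and removed its bindings. The resulting logic ESL distinguishes *de dicto* knowledge, where $K_i$ precedes a strategy quantifier, from *de re* knowledge, where it follows the quantifier. The conclusions of [2] suggest that the better bounds known for fragments of SL, among them SL[1G], should carry over to ESL.

We determine when they do for sentences of the form $\wp\Phi$. Here $\wp$ quantifies once over the strategy of each agent. The matrix $\Phi$ combines literals and LTL *objectives* from a finite set $G$ by $\wedge$, $\vee$, $K_i$ and the dual of $K_i$. As in [2], models are concurrent, strategies read sequences of global states, and knowledge depends on the current state. We assume perfect recall, and the number of agents is part of the input.

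For a nonempty finite word $u$, let $P_u$ be the family of subsets of $G$ that can be the set of true objectives on a run beginning with $u$, ordered by inclusion. Call a poset *thin* if each element is incomparable with at most one other. Our main result, Theorem 9, is the following classification.

| Condition on $G$ | Model checking | Examples of $G$ |
|---|---|---|
| every $P_u$ is a chain | in PTIME | $\{Fp\}$ |
| some $P_u$ is not a chain, and all but finitely many are thin | PSPACE-complete | $\{Fp,\neg Fp\}$, $\{Fp,Fq\}$, $\{Xp,Xq,Xr\}$ |
| infinitely many $P_u$ are not thin | TOWER-complete | $\{Fp,Fq,Fr\}$, $\{Fp,\neg Fp,Fq\}$ |

In the first case de re and de dicto knowledge coincide. In the third case hardness holds for one fixed matrix. Consequently ESL[1G], with knowledge operators allowed under quantifiers, is TOWER-complete. The 2EXPTIME bound of SL[1G] survives for de re sentences with two objectives and fails with three (Corollary 10).

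**Related Work.** The closest lower bounds concern full ESL [2], nested-goal SL [14], Boolean-goal SL [4] and ATL with strategy contexts [12]. In these logics an agent can be bound or quantified again, which lets a formula compare several plays from one state. In a de re sentence each agent is quantified once and each state starts one play. Without knowledge operators such sentences are in SL[1G], and for single next or until objectives they can be checked in polynomial time [3]. From the reductions in [4, 12] we take the idea of storing a set of positions in an agent's answers on side branches.

Other epistemic extensions of SL use memoryless strategies [5, 9], or obtain decidability under perfect-recall knowledge on instances where knowledge operators do not refer to strategies quantified outside them [13]. Knight and Maubert [11] raise the question of one-goal fragments for their own logic, whose semantics differs from the one studied here. The de re/de dicto distinction for strategies is analysed in [10]. Games with partially ordered outcomes, combined by monotone maps, appear in Selinger's work on Hex [20], with a different order of play. Our Lemma 7 is the known argument for SL[1G] [14, 8]. We use none of the complexity theorems of [2].

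**Scheme of the paper.** Section 2 recalls the models and Section 3 defines de re sentences. Section 4 proves the lower bounds and then the upper bounds. Section 5 lists what remains open.

## 2 Epistemic Concurrent Game Models

**Definition 1 (ECGM [2]).** Each agent $i$ has a finite set of local states, a finite set of actions, and a protocol that enables a nonempty set of actions in each local state. A global state is a tuple of local states. An *epistemic concurrent game model* $\mathcal M$ consists of finitely many agents, an initial global state $s_0$, a transition function defined on enabled joint actions, and a labelling of global states by sets of atoms.

We write $S$ for the set of states reachable from $s_0$, and $s\sim_i s'$ if agent $i$ has the same local state in $s$ and $s'$. As an input, a model is given by listing $S$, the labels, and the transitions for all enabled joint actions.

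A *history* is a nonempty finite path in $S$, starting at any state. We write $\mathrm{lab}(h)$ for its sequence of labels. A *strategy* of agent $i$ maps each history to an action of $i$ enabled at its last state. Thus strategies see past states but not past actions. An *assignment* $\chi$ gives a strategy to every agent, and determines one run $\mathrm{out}(s,\chi)$ from each state $s$.

We use the following standard facts.

- An LTL formula has an equivalent deterministic parity automaton of doubly exponential size with exponentially many priorities [15].
- Parity games with finitely many priorities are positionally determined, also on infinite graphs [7, 21]. On a finite graph with vertex set $V$ and $d$ priorities, the winning region is a $d$-fold nested fixpoint of the controllable-predecessor operator. It is computed in $O((|V|+1)^d)$ applications of that operator, storing $O(d)$ subsets of $V$.
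- TOWER is closed under complement, and equivalence of star-free expressions is TOWER-complete under elementary reductions [19]. Monadic second-order logic (MSO) on full finitely branching trees is decidable in TOWER by Rabin's procedure [18].

## 3 De Re Sentences

**Definition 2 (Syntax).** Let $G$ be a finite set of LTL formulas, called *objectives*. A *matrix* over $G$ is generated by
$$\Phi ::= p\mid\neg p\mid g\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid K_i\Phi\mid\hat K_i\Phi\qquad(g\in G),$$
where $p$ is an atom and $\hat K_i=\neg K_i\neg$. A *prefix* $\wp=Q_1x_1\dots Q_nx_n$, with $Q_i\in\{\exists,\forall\}$, contains one quantifier for each agent. A *de re sentence* has the form $\wp\Phi$.

We number agents in the order of the prefix. Note that $g$ and $\neg g$ count as two objectives.

**Definition 3 (Semantics).** Quantifiers range over strategies and update the assignment. Literals and connectives have their usual meaning, and

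- $(\mathcal M,s,\chi)\models g$ iff the label sequence of $\mathrm{out}(s,\chi)$ satisfies $g$;
- $(\mathcal M,s,\chi)\models K_i\Phi$ iff $(\mathcal M,s',\chi)\models\Phi$ for all $s'\in S$ with $s'\sim_i s$.

**Definition 4 (Model Checking Problem).** $\mathrm{MC}(G)$ asks, given $\mathcal M$ and a de re sentence over $G$, whether the sentence holds at $s_0$.

Two points about [2] need comment. First, its clauses for $X$ and $U$ restart the memory of strategies when they evaluate a subformula, whereas SL and Definition 3 read an objective along one run. The two readings agree on objectives without nested temporal operators. This includes all the examples in the table.

Second, [2] defines ESL[1G] by analogy with SL[1G]. We take the grammar of SL[1G], drop the bindings and add $K_i$. This gives the ESL formulas in which quantifiers occur only in complete prefixes, and it contains all de re sentences. Allowing $K_i$ only in front of sentences would preserve the bound of SL[1G], but would exclude de re knowledge.

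**Example.** In the toy game of [2], agent $A$ picks a bit that $B$'s local state does not record. Then $B$ picks a bit, and $A$ wins if the bits agree. Consider a state in which $B$ is about to move, and let $\wp=\forall x_A\exists x_B$.

The sentence $\wp K_BX\,win_B$ is true there, as is its de dicto version $K_B\wp X\,win_B$, because strategies may read the global state. For the same reason formula (2) of [2] holds under the definitions of that paper, although it is stated there to fail.

With two objectives the readings separate. The sentence $\wp(\hat K_AX\,win_A\wedge\hat K_AX\,win_B)$ says that $B$ can keep $A$ in doubt about the winner, and it is false. Its de dicto version $\hat K_A\wp X\,win_A\wedge\hat K_A\wp X\,win_B$ is true.

## 4 Model Checking De Re Sentences

Let $\Lambda$ be the set of valuations of the atoms of $G$. We restrict labels to these atoms when evaluating objectives.

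**Definition 5 (Values).** The *value* of $w\in\Lambda^\omega$ is $\mathrm{val}(w)=\{g\in G: w\models g\}$. For $u\in\Lambda^+$ let
$$P_u=\{\mathrm{val}(uw):w\in\Lambda^\omega\},$$
ordered by inclusion. A poset is *thin* if each element is incomparable with at most one other element.

Clearly $P_{uu'}\subseteq P_u$. Each value in $P_u$ is attained by an ultimately periodic $w$, because the words attaining it form a nonempty $\omega$-regular language.

### 4.1 Lower Bound

We first show that one matrix can evaluate any monotone CNF over plays in separate games. A *component* is a finite concurrent game graph with a root and with states labelled in $\Lambda$. Given disjoint components $C_1,\dots,C_m$ on the same agents, the *literal* $(C_j,g)$ says that the run from the root of $C_j$ satisfies $g$. Put
$$\Phi_G=K_\alpha\Big(\neg cl\vee\hat K_\beta\bigvee_{g\in G}\big(occ_g\wedge\hat K_\alpha(root\wedge g)\big)\Big),$$
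where $\alpha,\beta$ are new agents and $cl$, $occ_g$, $root$ are new atoms.

**Lemma 1 (Observers).** From components, a nonempty prefix $\wp$ for their agents, and a CNF $\Gamma$ of unnegated literals, one can compute in polynomial time an ECGM that satisfies $\wp\,\exists x_\alpha\exists x_\beta\,\Phi_G$ iff $\wp\Gamma$ is true.

*Proof.* Add to the components an initial state $s_0$, a state $s_D$ for each clause $D$, and a state $s_{D,j,g}$ for each literal $(C_j,g)$ of $D$. At $s_0$, agent 1 may move to any other state, so all states are reachable. The other new states have self-loops. The atom $cl$ marks the states $s_D$, the atom $occ_g$ marks the states $s_{D,j,g}$, and $root$ marks the roots.

The local state of an original agent is the state itself. The agents $\alpha$ and $\beta$ have one action each, and their local states are the classes of the following partitions.

- For $\alpha$, one class consists of $s_0$ and all $s_D$. For each $j$, another consists of the root of $C_j$ and all $s_{D,j,g}$.
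- For $\beta$, each clause $D$ gives a class consisting of $s_D$ and all $s_{D,j,g}$.

All remaining classes are singletons. Under any assignment, $\Phi_G$ holds at $s_0$ iff every clause contains a literal $(C_j,g)$ such that $g$ holds at the root of $C_j$. Only histories starting at roots matter, and on them the strategies are exactly those of the components. ∎

**Boolean variables.** Suppose some $P_u$ is not a chain. Then neither is $P_\lambda$, for the first letter $\lambda$ of $u$. Choose ultimately periodic words $\lambda w_0,\lambda w_1$ with incomparable values, and objectives $g_0,g_1$ such that $g_e$ holds on $\lambda w_e$ but not on $\lambda w_{1-e}$.

We represent a Boolean variable $y$ by a new agent and a new component $C_y$. Its root is labelled $\lambda$, and there the agent chooses between two lassos spelling $w_0$ and $w_1$. The literal $(C_y,g_e)$ then means $y=e$. So in Lemma 1 we may interleave Boolean quantifiers with strategy quantifiers, and use both polarities of Boolean variables in $\Gamma$.

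Next we encode MSO in a game with many distinguishable exits. The following problem is TOWER-hard, by the usual translation of star-free expressions into first-order logic:

> Given a prenex MSO sentence $\sigma=Q_1V_1\dots Q_kV_k\,\mu$ over $<$, does it hold in $(\{0,\dots,N-1\},<)$ for some $N\ge1$?

Let $\Sigma=\{0,1\}^k$. A nonempty finite word over $\Sigma$ interprets the variables as follows. A set variable $V_i$ denotes the set of positions whose $i$-th bit is 1. A first-order variable $V_i$ denotes the first such position, or position 0 if there is none.

Let $\mathrm{first}(w)$ be the subword of $w$ formed by the first occurrences of its letters. First-order variables denote first occurrences, so $\mu$ holds in $w$ iff it holds in $\mathrm{first}(w)$. Let $\mathcal L$ be the set of nonempty repetition-free words satisfying $\mu$. We may assume $\mathcal L\neq\emptyset$, since otherwise $\sigma$ has no model.

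The *exit game* has a root $main$, a vertex $query$, and the set of exits $\mathit{Ex}=\Sigma\cup\{end,cut,protest\}$. Its agents are $1,\dots,k$, a *clock*, a *cutter*, a *selector* and a *challenger*. At $main$ the last four act simultaneously, and the clock and the cutter each choose whether to stop. If the clock stops, the play goes to $end$. Otherwise, if the cutter stops, it goes to $cut$. If neither stops, the successor is given by this table.

| selector | challenger plays 0 | challenger plays 1 |
|---|---|---|
| wait | $main$ | $protest$ |
| ask | $query$ | $protest$ |
| defer | $main$ | $query$ |

At $query$ each agent $i\le k$ chooses a bit, and the play goes to the resulting exit in $\Sigma$. The *result* $res$ of a play is its exit, or $\infty$ if it stays at $main$ forever.

For $\rho=a_1\dots a_m\in\mathcal L$ define families of sets of exits by
$$\mathcal Y(\rho,0)=\{\{a_1,\dots,a_m,end\}\},$$
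$$\mathcal Y(\rho,j)=\{\{a_1,\dots,a_j,end,cut\}\}\cup\{\{a_i,protest\}:i\le j\}\qquad(1\le j\le m).$$

**Lemma 2 (MSO Reduction).** The sentence $\sigma$ has a nonempty finite model iff
$$\exists x_{clock}\,Q_1x_1\dots Q_kx_k\ \exists\rho\in\mathcal L\ \forall j\in\{0,\dots,|\rho|\}\ \exists x_{cutter}\ \forall Y\in\mathcal Y(\rho,j)\ \exists x_{sel}\,\forall x_{ch}\ [res\in Y].\tag{1}$$

*Proof.* The histories at which anyone has a choice are $main^{t+1}$ and $main^{t+1}query$, for $t\ge0$. Hence the strategies of agents $1,\dots,k$ are the $k$ tracks of a word $w_0w_1\dots\in\Sigma^\omega$.

Let $N,N'\in\mathbb N\cup\{\infty\}$ be the first times at which the clock and the cutter stop, and let $L=\min(N,N')$. Put $z=\infty$ if $L=\infty$, put $z=cut$ if $N'<N$, and put $z=end$ otherwise. Let $R=\{w_t:t<L\}\cup\{z\}$. For $Y\subseteq\Sigma\cup\{end,cut\}$ we claim that
$$\exists x_{sel}\forall x_{ch}[res\in Y]\iff R\subseteq Y,\tag{2}$$
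$$\exists x_{sel}\forall x_{ch}[res\in Y\cup\{protest\}]\iff R\cap Y\ne\emptyset.\tag{3}$$

For (2), suppose the selector does not defer at some time $t<L$. At the first such time the challenger can force $protest$. If instead the selector defers at all $t<L$, the results available to the challenger are exactly the elements of $R$.

For (3), the selector obtains $w_t$ or $protest$ by waiting before time $t<L$ and asking at time $t$. She obtains $z$ or $protest$ by always waiting. Conversely, if the challenger always plays 0, the result lies in $R$.

Now fix $N$, $w$ and $\rho=a_1\dots a_m$. By (2), the condition in (1) for $j=0$ says that $N$ is finite and that $w_0\dots w_{N-1}$ uses only letters of $\rho$. Given this, (2) and (3) show that the condition for $j\geq1$ says that some prefix of $w_0\dots w_{N-1}$ uses exactly the letters $a_1,\dots,a_j$. Together these conditions say that $N<\infty$ and $\mathrm{first}(w_0\dots w_{N-1})=\rho$.

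So the part of (1) from $\exists\rho$ onwards holds iff $1\le N<\infty$ and $\mu$ holds in $w_0\dots w_{N-1}$. For such $N$, the strategy $x_i$ ranges over all interpretations of $V_i$. ∎

The exit game has unboundedly many exits, while $G$ has only finitely many values. We bridge this gap by spending further quantifiers.

For a preorder $P$, let $E(P)$ be the set of its nonempty finite subsets, with $X\le Y$ iff every element of $X$ is below some element of $Y$. An element of $E^d(P)$ is a tree of height $d$ with *leaves* in $P$. This is the iterated construction of order ideals familiar from minuscule posets [17]. We give a direct proof of the growth property we need.

**Lemma 3 (Antichains).** Let $a$ be incomparable with $b$ and with $c$, and let $c\not\le b$. Given $M$, one can compute in elementary time a number $d$ and $M$ pairwise incomparable elements of $E^d(\{a,b,c\})$, each having both $a$ and $b$ among its leaves.

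*Proof.* An *$m$-fork* consists of a strict chain $y_1<\dots<y_m$ and an element $z$ incomparable with every $y_i$. We also require that one of $a,b$ is a leaf of $z$ and the other is a leaf of every $y_i$. The elements $z=\{a\}$, $y_1=\{b\}$, $y_2=\{b,c\}$ form a 2-fork in $E^1$.

Given an $m$-fork in $E^d$, put $e_i=\{y_i\}$ and $f_i=\{z,y_i\}$ for $1\le i\le m$, and $f_0=\{z\}$. The $e_i$ form a strict chain, and so do the $f_j$. Moreover $e_i\le f_j$ iff $i\le j$, and no $f_j$ is below any $e_i$.

In $E^{d+2}$ put $r_{0,0}=\{f_0\}$, and $r_{i,j}=\{e_i,f_j\}$ for $0\le j\le i\le m$ with $i\ge1$. The relations above give
$$r_{i,j}\le r_{i',j'}\iff i\le i'\text{ and }j\le j'.$$
They also show that $\{e_m\}$ is incomparable with $r_{i,j}$ whenever $i<m$. Thus $\{e_m\}$ and the chain
$$r_{0,0}<r_{1,0}<r_{1,1}<r_{2,1}<\dots<r_{m-1,m-1}$$
form a $(2m-1)$-fork. The condition on leaves holds because $\{e_m\}$ has the leaves of $y_m$ and each $r_{i,j}$ has those of $z$.

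After $O(\log M)$ iterations we have $m\ge2M$. The elements $r_{m-j,j}$ with $0\le j<M$ are then pairwise incomparable, and each has both $a$ and $b$ as leaves. ∎

**Theorem 4 (Hardness).** If some $P_u$ is not a chain, then $\mathrm{MC}(G)$ is PSPACE-hard. If infinitely many $P_u$ are not thin, then $\mathrm{MC}(G)$ is TOWER-hard. Both bounds hold for sentences with the fixed matrix $\Phi_G$.

*Proof.* The first claim follows from Lemma 1 and the encoding of Boolean variables, by reduction from quantified Boolean formulas in CNF. In that reduction at most one agent has a choice at each state, so the transition table has polynomial size. We prove the second claim in four steps.

*Choosing the values.* By $\omega$-regularity there are only finitely many functions $w\mapsto\mathrm{val}(uw)$. Take a long word $u_0$ such that $P_{u_0}$ is not thin. Two of its nonempty prefixes, $u$ and $uv$ with $v$ nonempty, give the same function. Hence $\mathrm{val}(uv^tw)=\mathrm{val}(uw)$ for all $t$ and $w$.

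The poset $P=P_u$ contains $P_{u_0}$, so it has elements $a,b,c$ as in Lemma 3. For $p\in\{a,b,c\}$ fix an ultimately periodic $w_p$ with $\mathrm{val}(uw_p)=p$. Let $o=\mathrm{val}(uv^\omega)\in P$. All these choices depend only on $G$.

*Building a component.* Given $\sigma$, use Lemma 3 to give the exits $z\in \mathit{Ex}$ pairwise incomparable codes $\kappa(z)\in E^d(P)$. Let $\kappa(\infty)$ be $o$ enclosed in $d$ singleton brackets. Extend the exit game by making each exit $z$ the root of the tree $\kappa(z)$. At a vertex of height $l$ in such a tree, a new agent with strategy variable $x^{(l)}$ chooses a child.

Turn this game into a component $C$ as follows. Prepend a path spelling $u$. Replace each non-leaf vertex by a path spelling $v$, with the choices made at its last state. Replace each leaf $p$ by a lasso spelling $w_p$. The strategies of the two games correspond. A run has value $p$ if it reaches leaf $p$, and value $o$ if it never exits.

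*Testing the result.* Fix strategies for the agents of the exit game, with result $res$. For $\xi_d\in E^d(P)$ let $T(\xi_d)$ be the statement
$$\forall\xi_{d-1}\in\xi_d\ \exists x^{(d)}\ \forall\xi_{d-2}\in\xi_{d-1}\ \exists x^{(d-1)}\dots\forall\xi_0\in\xi_1\ \exists x^{(1)}\ [\text{the run of }C\text{ has value}\supseteq\xi_0].$$
Each $x^{(l)}$ matters at no more than one history, which is determined by the strategies quantified before it. Unfolding the order of $E^d(P)$ therefore shows that $T(\xi_d)$ holds iff $\xi_d\le\kappa(res)$. This includes the case $res=\infty$. We distinguish two cases, which depend only on $G$.

- Suppose $a\not\le o$ or $b\not\le o$. Then no code of an exit is below $\kappa(\infty)$, because every code has leaves $a$ and $b$. So $res\in Y$ iff $\exists\xi\in\kappa(Y)\ T(\xi)$. Substitute this into (1).
- Suppose $a\le o$ and $b\le o$. Then $o$ is below none of $a,b,c$, so $\kappa(\infty)$ is below no code of an exit. So $res\notin Y$ iff $\exists\xi\in\kappa((\mathit{Ex}\cup\{\infty\})\setminus Y)\ T(\xi)$. Substitute this into the prenex negation of (1).

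By Lemma 2 we obtain a prenex statement equivalent to the existence of a nonempty finite model of $\sigma$ in the first case, and to its non-existence in the second. Both problems are TOWER-hard.

*Removing the finite quantifiers.* In this statement each agent is quantified once. Every other quantifier ranges over a nonempty finite set, which depends only on earlier finite choices. Replace each such quantifier by a block of Boolean quantifiers of the same kind, long enough to be decoded onto any of its possible ranges.

A valuation $\eta$ of all the Boolean variables determines a set $\xi_0(\eta)\subseteq G$. The quantifier-free part is now the CNF that has, for each $\eta$ and each $g\in\xi_0(\eta)$, the clause
$$\bigvee_y(y\ne\eta(y))\ \vee\ (C,g).$$
The whole construction takes elementary time. Lemma 1 completes the reduction. ∎

In these reductions every agent with more than one action observes the global state. The lower bounds therefore persist if strategies are required to be uniform.

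### 4.2 Upper Bound

Fix a prefix $\wp$. We say that Eve chooses for its existential agents and Adam for its universal ones.

A *form* over a poset $P$ is a map $B:X_1\times\dots\times X_n\to P$, where the sets $X_i$ of *moves* are nonempty. For $U\subseteq P$ we write $B\models U$ if $Q_1x_1\dots Q_nx_n\,[B(x)\in U]$. We write $B\preceq B'$ if
$$R_1\dots R_n\,[B(x)\le B'(x')],$$
where $R_i$ is $\forall x_i\exists x_i'$ for existential $i$ and $\forall x'_i\exists x_i$ for universal $i$. Composing Skolem functions shows that $\preceq$ is a preorder. We denote its equivalence by $\equiv$.

Given any family of forms $B_j$ over posets $P_j$ and a monotone map $f:\prod_jP_j\to P$, we obtain a form $f(B_j)_j$. A move in it consists of one move in each $B_j$.

**Lemma 5 (Substitution).** If $B_j\preceq B_j'$ for all $j$, then $f(B_j)_j\preceq f(B_j')_j$. If $B\preceq B'$, $U$ is upward closed and $B\models U$, then $B'\models U$.

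*Proof.* For the first claim, apply the Skolem functions in each coordinate. The second follows by induction on $n$. ∎

The *board* $B_h$ of a history $h$ is a form over $P_{\mathrm{lab}(h)}$. Its moves are the strategies restricted to $h$ and its extensions. It returns the value of the run that starts with $h$ and then follows these strategies. We apply Lemma 5 to boards in two ways.

First, histories with different initial states are distinct, and a matrix is monotone in its objectives. So the truth value of $\Phi$ at a given state is a form $f(B_s)_{s\in S}$ over $\{0<1\}$, with $f$ monotone.

Second, let $\mathcal T$ be a tree of histories rooted at $h$. Its *frontier* consists of the one-step extensions of its nodes that lie outside $\mathcal T$. Then $B_h$ is a monotone combination of the frontier boards and of one further form, which records the actions chosen in $\mathcal T$ and is ordered by equality. Hence replacing frontier boards by larger, smaller or equivalent forms changes $B_h$ in the same direction.

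Now let $P$ be finite and thin. If $a$ and $b$ are incomparable, every other element is above both or below both. Thus $P$ is a linearly ordered stack of *layers*, each a singleton or an incomparable pair.

The *normal forms* are the constants $p\in P$ and the *dictators* $[a,b]_i$, where $\{a,b\}$ is a two-element layer and agent $i$ alone chooses between $a$ and $b$. Normal forms from different layers are strictly ordered as their layers are. Within a layer,
$$[a,b]_{j'}\prec[a,b]_j\prec a,b\prec[a,b]_i\prec[a,b]_{i'}\tag{4}$$
for universal $j<j'$ and existential $i<i'$. Indeed, a later choice can copy an earlier one but cannot be predicted by it. So the only incomparable normal forms are the two constants of a layer.

**Lemma 6 (Normal Forms).** Every form over a finite thin poset is equivalent to exactly one normal form.

*Proof.* Uniqueness follows from the strict order just described. For existence we use induction on $n$, the case $n=0$ being trivial. For each $x_1$, let $N(x_1)$ be the normal form of $B(x_1,\cdot)$ for the remaining prefix. Suppose $Q_1=\exists$. If the finite set $\{N(x_1):x_1\in X_1\}$ has a greatest element, then $B$ is equivalent to it. Otherwise its maximal elements are the two constants $a,b$ of a layer, and $B\equiv[a,b]_1$. The case $Q_1=\forall$ is dual. ∎

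To compute normal forms we need the familiar reduction for a single objective [14, 8]. Consider a possibly infinite rooted graph with finitely many priorities. Each vertex is either terminal, and marked as won or lost, or offers finitely many moves to each agent, with a successor for each move profile. Strategies choose a move for each finite path. A play is won if it ends in a won vertex, or is infinite and satisfies the parity condition. In the associated *sequential game*, Eve and Adam choose the agents' moves at each vertex in the order of the prefix.

**Lemma 7 (Sequential Games).** The statement $\wp\,[\text{the play is won}]$ holds iff Eve wins the sequential game.

*Proof.* One of the players has a positional winning strategy. It gives the move of each of that player's agents as a function of the vertex and of the earlier agents' moves there. Applying these functions at every path gives Skolem functions for the statement or for its negation. ∎

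The main difficulty is to find which agent is the dictator of a board, since Lemma 7 cannot distinguish two dictators of the same kind.

**Lemma 8 (Computing Normal Forms).** Given a model, a prefix, a history $h_0$, and a thin $P\subseteq2^G$ containing $P_{\mathrm{lab}(h_0)}$, the normal form of $B_{h_0}$ can be computed in polynomial space for fixed $G$. It can be computed in doubly exponential time if $G$ is part of the input and $|G|\le2$.

*Proof.* Take a deterministic automaton that has, for each $U\subseteq2^G$, a parity condition recognising $\{w:\mathrm{val}(w)\in U\}$. A product of one automaton per $U$ will do. The *vertex* of a history consists of its last state and the automaton state reached on its labels. Let $V$ be the set of vertices of $h_0$ and its extensions. Histories with the same vertex $v$ have isomorphic boards $B_v$. Write $t(v)$ for their normal form.

*Step 1: everything except the index of the dictator.* By Lemma 7 we can decide $B_v\models U$ for every upward closed $U$ by solving a parity game. The layer of $t(v)$ is the highest layer such that $B_v\models U$, where $U$ is the union of that layer and all higher ones.

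If this layer is $\{a,b\}$, test the sets $\{p:p\ge a\}$ and $\{p:p\ge b\}$. If both tests succeed, $t(v)$ is an existential dictator. If neither does, it is a universal dictator. If exactly one does, it is the corresponding constant.

*Step 2: a game for the index.* Fix a layer $\{a,b\}$. Send all lower layers to $\bot$ and all higher layers to $\top$. By Lemma 5 this preserves the normal forms of our layer and turns the others into $\bot$ or $\top$. So we may assume $P=\{\bot<a,b<\top\}$.

For $i=1,\dots,n$ in turn, we find the vertices with $t(v)=[a,b]_i$. Assume that $Q_i=\forall$. The other case follows by reversing the order of $P$ and dualising the prefix. Step 1 and the earlier stages determine the set
$$Z=\{v: t(v)=[a,b]_j\text{ for some universal }j\ge i\}.$$
By (4), a vertex $v\in Z$ has $t(v)=[a,b]_i$ iff $[a,b]_i\preceq B_v$. For any form $B$, the relation $[a,b]_i\preceq B$ is the statement
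$$\theta(B):\qquad Q_1x_1\dots Q_ix_i\ \exists c\in\{a,b\}\ Q_{i+1}x_{i+1}\dots Q_nx_n\ [B(x)\ge c].$$

For $v\notin Z$, put $k(v)=\top$ if $t(v)$ is an existential dictator of index greater than $i$, and $k(v)=t(v)$ otherwise. These forms are already known.

For $v\in Z$ and $W\subseteq Z$, attach a form to each successor $v'$ of $v$:
$$[a,b]_i\ \text{ if }v'\in W,\qquad\bot\ \text{ if }v'\in Z\setminus W,\qquad k(v')\ \text{ if }v'\notin Z.$$
In the *local form* $L_{v,W}$, each agent chooses an action at $v$ and a move in every attached form. The outcome is that of the form attached to the successor selected by the joint action. Put
$$\mathrm{Pre}(W)=\{v\in Z:\theta(L_{v,W})\}.$$
This operator is monotone by Lemma 5. Moves of $L_{v,W}$ have size polynomial in the model, so membership in $\mathrm{Pre}(W)$ is decidable in polynomial space.

Consider the following parity game $H$ on $Z$. At $v$, Eve chooses a set $W\subseteq Z$ of successors of $v$ with $v\in\mathrm{Pre}(W)$, and Adam chooses the next vertex in $W$. A player who cannot move loses. Eve wins an infinite play iff its value is not $\bot$. We claim that Eve wins $H$ from $v_0$ iff $\theta(B_{v_0})$.

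*Step 3: if Adam wins, $\theta(B_{v_0})$ fails.* Fix a positional winning strategy for Adam, and let $N(v)$ be the set of all his replies at $v$. Let $\mathcal T$ be the tree of paths from $v_0$ that always step from a vertex $v$ into $N(v)$. Its infinite branches are consistent with his strategy, so they have value $\bot$.

At each vertex $v$ occurring in $\mathcal T$ we have $v\notin\mathrm{Pre}(Z\setminus N(v))$. Otherwise Eve could offer the successors in $Z\setminus N(v)$, and Adam would have no reply.

Replace each frontier board by the form attached to it in the corresponding $L_{v,Z\setminus N(v)}$. This form is $[a,b]_i$ for a frontier vertex $v'\in Z$ and $k(v')$ otherwise, so it is $\succeq t(v')$. We obtain a form $B^+\succeq B_{v_0}$.

A move in $B^+$ is a family of moves in the forms $L_{v,Z\setminus N(v)}$, one for each node of $\mathcal T$. Adam refutes $\theta$ in all these forms simultaneously, using in each the single $c$ that Eve chooses. The play then either stays in $\mathcal T$ and has value $\bot$, or leaves it with a value $\not\ge c$. So $\theta$ fails for $B^+$, and hence for $B_{v_0}$.

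*Step 4: if Eve wins, $\theta(B_{v_0})$ holds.* Fix a positional winning strategy $v\mapsto W(v)$. Let $\mathcal T$ be the tree of paths from $v_0$ consistent with it. No infinite branch of $\mathcal T$ has value $\bot$. Replace the frontier board at $v'$ by $\bot$ if $v'\in Z$, and by $t(v')$ otherwise. We obtain a form $B^-\preceq B_{v_0}$, and it suffices to prove $\theta(B^-)$.

At a node with vertex $v$, the local moves of $B^-$ differ from those of $L_{v,W(v)}$ in two respects.

- In $L_{v,W(v)}$, agent $i$ also colours each child in $W(v)$ with $a$ or $b$.
- In $B^-$, some frontier children carry an existential dictator of index greater than $i$, where $L_{v,W(v)}$ has $\top$.

For the agents before $i$, Eve follows at every node a winning strategy for $\theta(L_{v,W(v)})$. Then Adam chooses the move of agent $i$ in $B^-$. Fix all these moves.

Say that Eve *$c$-forces* a set $Y$ of children of a node $h$ if she can play the remaining local moves at $h$, in prefix order against Adam, so that the play enters $Y$ or leaves $\mathcal T$ with a value $\ge c$. We have the following property.

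> (∗) For every partition $Y_a,Y_b$ of the children of $h$ in $\mathcal T$, Eve $a$-forces $Y_a$ or $b$-forces $Y_b$.

To see this, complete the move of agent $i$ with the colouring given by the partition. Eve's local strategy then supplies a value $c$ and her remaining actions. She also plays $c$ in each existential dictator that had been replaced by $\top$.

Now consider the sequential game on $\mathcal T$ for agents $i+1,\dots,n$, in which Eve wants a value $\ge a$. If she wins it, Lemma 7 proves the remainder of $\theta(B^-)$ with $c=a$.

Otherwise Adam has a positional winning strategy. Let $Y_b(h)$ be the set of children of $h$ in $\mathcal T$ that can be reached in one round against this strategy, and let $Y_a(h)$ contain the other children in $\mathcal T$. Suppose $h$ is reached from the root by steps into the sets $Y_b$. Against Adam's strategy, the round at $h$ enters $Y_b(h)$ or leaves $\mathcal T$ with a value $\not\ge a$. So Eve does not $a$-force $Y_a(h)$, and by (∗) she $b$-forces $Y_b(h)$.

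Let her do so at all such nodes. The play then leaves $\mathcal T$ with a value $\ge b$, or follows an infinite branch consistent with Adam's strategy. The value of such a branch is neither $\bot$ nor $\ge a$, so it is $b$. This proves the remainder of $\theta(B^-)$ with $c=b$, and establishes the claim.

*Step 5: cost.* The controllable-predecessor operator of $H$ is $\mathrm{Pre}$, so $H$ is solved by the nested fixpoint computation of Section 2. For fixed $G$, the set $V$ has polynomial size and the number $d$ of priorities is constant. The computation then uses polynomial space. If $G$ is part of the input and $|G|\le2$, then $|V|$ is at most doubly exponential and $d$ is at most exponential. So $(|V|+1)^d$ is at most doubly exponential, and each evaluation of $\mathrm{Pre}$ takes time $|V|$ times an exponential. Step 1 fits within the same bounds. ∎

We can now state the classification.

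**Theorem 9 (Completeness).** Let $G$ be a finite set of LTL objectives.

1. If every $P_u$ is a chain, then $\mathrm{MC}(G)$ is in PTIME. Moreover, every de re sentence $\wp\Phi$ over $G$ is equivalent to the de dicto sentence obtained from $\Phi$ by replacing each objective $g$ with $\wp g$.
2. If some $P_u$ is not a chain and all but finitely many $P_u$ are thin, then $\mathrm{MC}(G)$ is PSPACE-complete.
3. If infinitely many $P_u$ are not thin, then $\mathrm{MC}(G)$ is TOWER-complete.

*Proof.* The lower bounds are Theorem 4.

(1) Over a chain all normal forms are constants. So each board $B_s$ is equivalent to a constant, which by Lemma 5 is the set of $g\in G$ such that $\wp g$ holds at $s$. Substituting these constants gives the stated equivalence. By Lemma 7, each $\wp g$ is decided by a parity game of polynomial size with a fixed number of priorities. The matrix is then evaluated by labelling states.

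(2) Choose $m\ge1$ such that $P_u$ is thin whenever $|u|=m$. There are at most $|S|^m$ histories of length $m$. Compute the normal forms of their boards by Lemma 8, and substitute them by Lemma 5. Each agent now chooses only an action at each shorter history and at most one bit at each history of length $m$. These choices have polynomial size and determine the truth of the matrix in polynomial time. The sentence can therefore be evaluated in polynomial space.

(3) We translate into MSO on the tree $S^*$. A strategy is represented by one set of nodes per action. The nodes of $\mathrm{out}(s,\chi)$ are MSO-definable from these sets, and so is every LTL property of that run. By induction we obtain a formula $\varphi_s$ for each subformula $\varphi$ and state $s$, with $K_i$ translated as a conjunction over the $\sim_i$-class of $s$. The translation has at most exponential size, so the problem is in TOWER. ∎

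**Corollary 10.**

1. When the objectives are part of the input, model checking de re sentences is 2EXPTIME-complete for at most two objectives, and TOWER-complete for at most $m$ objectives, for every $m\ge3$.
2. Under the semantics of [2] with perfect recall, model checking ESL[1G] is TOWER-complete. Hardness holds for de re sentences with one fixed matrix over $\{Fp,Fq,Fr\}$.

*Proof.* (1) If $|G|\le2$, then $2^G$ is thin. The proof of Theorem 9(2), with histories of length 1 and the second bound of Lemma 8, gives 2EXPTIME. Sentences $\exists x_1\forall x_2\,g$ express LTL games, which are 2EXPTIME-hard [16, 1].

For $G=\{Fp,Fq,Fr\}$ and any word $u$ of empty labels, $P_u=2^G$ is not thin. So Theorem 4 gives TOWER-hardness. The translation in Theorem 9(3) is uniform in $G$ and gives membership.

(2) These three objectives have no nested temporal operators, so the lower bound holds under the clauses of [2]. The MSO translation also extends to all ESL formulas under those clauses. To evaluate an argument $\psi$ of $X$ or $U$ at a node of the run, take a disjunction over the last state $s'$ of that node and use $\psi_{s'}$. The size remains at most exponential. ∎

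## 5 Conclusions

With perfect-recall strategies, restricting ESL to one-goal formulas does not lower its model checking complexity, as long as de re knowledge is allowed. For de re sentences we determined exactly which sets of objectives permit an improvement. If the values form a chain, the play from each state reduces to a constant. If they form a thin poset, it reduces to at most one binary choice by one agent. Outside the thin case, further quantifiers create arbitrarily large antichains, and these encode MSO whenever the non-thin values remain available after arbitrarily long prefixes.

Two questions remain. Our TOWER-hardness proof uses one concurrent vertex at which different joint actions lead to the same state, and we do not know whether the third case of Theorem 9 stays TOWER-hard on turn-based models. Also, our PTIME, PSPACE and 2EXPTIME bounds do not cover knowledge operators inside temporal operators, where the plays from different states need no longer be independent.
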